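\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\Phi}
\newcommand{\jw}{\langle\omega\rangle}

\begin{document}

\title{Misspecified Gaussian process regression: Optimal designs, replication, and a critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
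Gaussian process regression with an oversmoothed Mat\'ern correlation function is rate optimal on quasi-uniform designs, provided that the regularization parameter is tuned. In this paper, we ask how much of a misspecification can be repaired by the design. For noisy observations on a bounded region in $\RR^d$, we find the exact order of the smallest $L_2$ prediction error over all designs of size $n$. A correlation function of Sobolev order $m$ exploits the smoothness of the truth only up to a certain level. This level is $m+1/2$ on quasi-uniform designs, and $\min\{2m,\,m(2m+1)/(2m-1)\}$ on the best space-filling designs. On the best of all designs it is $2m$ if $d\le4$, but only $d(2m+1)/(2d-4)$ if $d\ge5$. Our optimal designs replicate at a small number of sites that become denser towards the boundary, and in the undersmoothed case they need no tuning of the regularization parameter. Every design that beats all space-filling designs by a power of $n$ must be clustered. The same rates hold for kernel ridge regression over Sobolev balls.
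\end{abstract}

\section{Introduction}

In computer experiments and spatial statistics, a user of Gaussian process regression chooses a correlation function, a regularization parameter $\mu$, and a design. The smoothness $m$ of the imposed correlation function is often fixed by convention, and it need not equal the true smoothness $m_0$. \citet{wang2022} showed that $\mu$ can compensate for oversmoothing. If $m\ge m_0$ and the design is quasi-uniform, then $\mu\asymp n^{1-m/m_0}$ gives the optimal squared $L_2$ error $n^{-(2m_0-d)/(2m_0)}$. For $m<m_0$ they obtained the slower bound $n^{-(2m-d)/(2m)}$. They view their theory as support for space-filling designs.

In their setting the design is chosen freely, just as $\mu$ is. It is therefore natural to ask which design is best for a \emph{misspecified} predictor, and what error it achieves. In this work, we answer this question up to constant factors. Let $\nu=m_0-d/2$ be the smoothness of the sample paths. In each of three classes of designs, the best squared error has order
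\[
n^{-\frac{2\alpha}{2\alpha+d}},\qquad \alpha=\min\{\nu,s_i\},
\]
where the \emph{saturation level} $s_i$ is listed in Table \ref{tab:levels}. The first level is the classical boundary effect of smoothing splines. To our knowledge, the second level, the third level with its change at $d=5$, and lower bounds on saturation that hold for every design are new.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|}
\hline
Class of designs & Saturation level\\\hline
Quasi-uniform & $s_1=m+\frac12$\\\hline
Fill distance $O(n^{-1/d})$ & $s_2=2m$ if $m\le\frac32$,\quad $s_2=\frac{2m}{2m-1}(m+\frac12)$ if $m>\frac32$\\\hline
All designs & $s_3=2m$ if $d\le4$,\quad $s_3=\frac{d}{d-2}(m+\frac12)$ if $d\ge5$\\\hline
\end{tabular}
\caption{Saturation levels for a Mat\'ern correlation function of Sobolev order $m>d/2$. We have $s_1<s_2\le s_3\le2m$, with $s_2<s_3$ exactly when $m>3/2$, and $s_3<2m$ exactly when $d\ge5$. For borderline values of $\nu$, see Theorem \ref{thm:all} and Remark \ref{rem:border}.}
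\label{tab:levels}
\end{table}

These rates have three consequences. First, the design can compensate for undersmoothing. If $m\le m_0$ and $\nu<s_3$, a suitable design gives the optimal rate $n^{-(2m_0-d)/(2m_0)}$ with any constant $\mu$, for instance the true noise-to-signal ratio. No design does the same for an oversmoothed correlation function. Second, if $m>3/2$ and $\nu>s_2$, every space-filling design is suboptimal by a power of $n$, however $\mu$ is tuned. Optimal designs must then put almost all runs into clusters. Third, the level $2m$, which is the usual saturation level of ridge regularization, is attainable on a bounded region only in dimensions up to four.

The critical dimension has a short explanation. If the predictor resolves the boundary at scale $a$, the boundary layer contributes a squared bias $a^{2m+1}$. The layer has volume $a$ and contains $a^{1-d}$ cells, so it also contributes a variance of at least $a\cdot a^{1-d}/n$. These terms balance at $n^{-(2m+1)/(2m+d-1)}$. This exceeds the interior error $n^{-4m/(4m+d)}$ if and only if $m(d-4)>d/2$. Since $m>d/2$, that means $d\ge5$.

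We review related work in Section \ref{sec:lit} and fix the setting in Section \ref{sec:pre}. Section \ref{sec:gp} contains the results for Gaussian process regression, and Section \ref{sec:krr} carries them over to kernel ridge regression. Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Related literature}\label{sec:lit}

\subsection{Gaussian process modeling}

Average-case rates for noisy data under a correct model are studied in \citet{plaskota1996} and \citet{ritter2000}. Misspecified smoothness is treated by \citet{tuowang2020} without noise and by \citet{wang2022} with noise, in terms of fill and separation distances. The principle that a design should guard against a wrong model goes back to \citet{box1959}. Replication is common in stochastic kriging \citep{ankenman2010,binois2019}, where it is assessed under the fitted model and helps to learn the noise. In our problem it changes the exponent of the error, even though the noise variance is constant.

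\subsection{Deterministic function reconstruction}

\paragraph{Kernel ridge regression} \citet{li2023} prove the saturation lower bound for inputs drawn independently from a fixed distribution. \citet{tuo2020} attain the level $2m$ on quasi-uniform designs for functions in the range of the kernel integral operator. This source condition contains hidden boundary conditions; see \citet{karvonen2025}. Without them, smoothing splines saturate at $m+1/2$ \citep{rice1983,utreras1988}, and \citet{oehlert1992} reduces this effect by changing the penalty. We keep the estimator, assume no boundary conditions, and optimize over all designs. Unlike the optimal design densities of \citet{muller1984}, our designs change their fine structure with $n$. Smoothing through a small number of sites is a form of regularization by discretization \citep{natterer1977}.

\paragraph{Scattered data approximation} For surface splines and exact data, \citet{johnson1998,johnson2004} identified $m+1/2$ as the $L_2$ order on smooth domains. The closest precedent for our designs is \citet{hangelbroek2018}. For integer $m$ and smooth domains, he restores the order $2m$ for an approximation operator by adding layers of centers near the boundary, at a cost that depends on the dimension. \citet{lohndorf2017} also propose concentrating points near the boundary. We treat noisy data, the ridge predictor itself, all real $m>d/2$, and Lipschitz regions, and we prove matching lower bounds.

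Our proofs borrow three tools. These are the shifting argument of \citet{savare1998}, used for nonlocal operators by \citet{borthagaray2023}; local energy estimates of Caccioppoli type; and the transmission property of \citet{hormander1985} and \citet{grubb2015}.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem settings}

Let $Z$ be a zero-mean stationary Gaussian process with covariance $\sigma^2\Psi$, $\sigma^2>0$. A \emph{design} is a tuple $X=(x_1,\ldots,x_n)\in\Omega^n$, in which points may repeat. We observe
\[
y_j=Z(x_j)+\epsilon_j,\qquad j=1,\ldots,n.
\]
With the imposed correlation function $\Phi$ and the regularization parameter $\mu>0$, the predictor is
\begin{equation}\label{eq:pred}
\hat f(x)=u(x)^TY,\qquad u(x)=(R_m+\mu I_n)^{-1}r_m(x),
\end{equation}
where $Y=(y_j)_j$, $R_m=(\Phi(x_j-x_k))_{jk}$ and $r_m(x)=(\Phi(x-x_j))_j$. Both $X$ and $\mu$ may depend on $n$, $\Phi$ and $\Psi$, but not on the responses. We put $\lambda=\mu/n$ and $Sf(x)=\sum_ju_j(x)f(x_j)$. The prediction error is
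\[
\cE(X,\mu)=\mathbb E\|Z-\hat f\|_{L_2(\Omega)}^2=\cB+\cV,\qquad
\cB=\mathbb E\|Z-SZ\|^2_{L_2(\Omega)},\quad \cV=\sigma_\epsilon^2\int_\Omega|u(x)|^2dx .
\]
It is continuous in $X$, so requiring distinct points would not change its infimum over designs.

\subsection{Notation and conditions}

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants never depend on $n$ or $\mu$. They depend on the design only through the constants in Definition \ref{def:sf}, when that definition is in force. Statements about rates refer to all sufficiently large $n$. We denote the Euclidean norm by $|\cdot|$, open balls by $B(x,r)$, and the unitary Fourier transform by $\cF$. We put $\jw=(1+|\omega|^2)^{1/2}$ and $b(x)=\operatorname{dist}(x,\RR^d\setminus\Omega)$. The following conditions hold throughout.

\begin{enumerate}
\item[(C1)] $\Omega$ is the closure of a bounded, connected, open set with Lipschitz boundary. After rescaling, its diameter is at most one.
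\item[(C2)] $\partial\Omega$ is of class $C^\infty$ near at least one of its points.
\item[(C3)] $\cF(\Psi)(\omega)\asymp\jw^{-2m_0}$ for some $m_0>d/2$.
\item[(C4)] $\Phi$ is a Mat\'ern correlation function: $\cF(\Phi)(\omega)\propto(\kappa^2+|\omega|^2)^{-m}$ with fixed $\kappa>0$ and $m>d/2$.
\item[(C5)] The $\epsilon_j$ are independent of each other and of $Z$, with mean zero and variance $\sigma_\epsilon^2\in(0,\infty)$.
\end{enumerate}
Balls, cubes and convex polytopes satisfy (C1) and (C2). None of our upper bounds uses (C2).

\begin{definition}\label{def:sf}
A sequence of designs $X_n\in\Omega^n$ is \emph{space-filling} if $\sup_{x\in\Omega}\min_j|x-x_j|\lesssim n^{-1/d}$. It is \emph{quasi-uniform} if in addition $\min_{j\ne k}|x_j-x_k|\gtrsim n^{-1/d}$.
\end{definition}

These are the two classes considered by \citet{wang2022}. With $s_1,s_2,s_3$ as in Table \ref{tab:levels}, define
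\[
\nu=m_0-\frac d2,\quad \alpha_i=\min\{\nu,s_i\},\quad \tau=\min\{\nu,2m\},\quad
\beta(\delta)=\begin{cases}\delta^{2\tau},&\nu\ne2m,\\ \delta^{4m}\log(e/\delta),&\nu=2m.\end{cases}
\]
We call $\nu$ \emph{borderline} if $\nu\in\{m+1/2,\,2m\}$, or if $m=3/2$ and $\nu\ge3$.

\section{Rates of convergence under optimal designs}\label{sec:gp}

\subsection{Upper and lower error bounds}

We begin with the construction. Fix $1<\theta\le4m/(2m+1)$. The sites will have spacing about $\ell$ in the interior and $a=\ell^\theta$ at the boundary. For $a\le t\le1$ and $x\in\Omega$, let
\begin{equation}\label{eq:mesh}
\gamma=\frac12-\frac1{4m},\qquad
\rho(t)=\min\big\{\ell,\ a^{1-\gamma}t^{\gamma}\max(a/t,t)^{\zeta}\big\},\qquad
\varrho(x)=\rho(\max\{a,\eta b(x)\}).
\end{equation}
Here $\eta,\zeta>0$ are small constants that depend only on $\Omega$, $\Phi$ and $\theta$; they are fixed in Appendix \ref{app:up}. Thus the spacing grows roughly like the power $\gamma$ of the distance to the boundary. The factor involving $\zeta$ only avoids a logarithmic loss.

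\begin{definition}[Graded design]\label{def:graded}
Let $\cZ\subset\Omega$ be a maximal set for which the balls $B(z,\varrho(z)/4)$, $z\in\cZ$, are disjoint. Put $I_p=\sum_{z\in\cZ}\varrho(z)^{d-p}$. A \emph{graded design} has all its points in $\cZ$, and uses each site $z$ at least
\[
n_z=\left\lceil\frac n4\left(\frac{\varrho(z)^{d/2}}{I_{d/2}}+\frac{\varrho(z)^{d-2m}}{I_{2m}}\right)\right\rceil
\]
times.
\end{definition}

The first term of $n_z$ is a Neyman allocation, which controls the variance. The second term lets the data at $z$ outweigh the penalty. The next proposition is proved in Appendix \ref{app:up}.

\begin{proposition}[Upper bound for graded designs]\label{prop:up}
There is $c>0$ such that, if $\ell\le c$, $a^{-d}\le cn$ and $\lambda I_{2m}\le c$, then $\sum_zn_z\le3n/4$ and every graded design satisfies
\[
\cB\lesssim\beta(\ell)+a^{2m+1},\qquad \cV\lesssim(\ell^{-d}+a^{2-d})/n .
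\]
For $\ell\le c$ we always have $I_{2m}\lesssim a^{-2m}$, and also $I_{2m}\lesssim\ell^{-2m}+a^{1-2m}$ unless $m=\theta=3/2$.
\end{proposition}

Each of these terms has a counterpart that no design can avoid. The proof is in Appendix \ref{app:low}.

\begin{proposition}[Lower bound for all designs]\label{prop:low}
There are $c,\delta_0>0$ such that the following two statements hold for every $n$, $X\in\Omega^n$, $\mu>0$ and $0<\delta\le\delta_0$.
\begin{enumerate}
\item If $\cB<c\beta(\delta)$, then $\cV\ge c\delta^{-d}/n$ and $\delta^{2m}\ge c\lambda$.
\item If $\cB<c\delta^{2m+1}$, then $\cV\ge c\delta^{2-d}/n$ and $\delta^{2m-1}\ge c\lambda$.
\end{enumerate}
\end{proposition}

\subsection{Main results}

The theorems of this subsection are proved in Appendix \ref{app:thm}. The first covers all $m,m_0>d/2$.

\begin{theorem}[Best design]\label{thm:all}
We have
\[
\inf_{X\in\Omega^n}\ \inf_{\mu>0}\ \cE(X,\mu)\asymp
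\begin{cases}
n^{-\frac{4m}{4m+d}}(\log n)^{\frac d{4m+d}},&\text{if $d\le4$ and $\nu=2m$},\\[2pt]
n^{-\frac{2\alpha_3}{2\alpha_3+d}},&\text{otherwise}.
\end{cases}
\]
If $m\le m_0$, then for every fixed $\bar\mu>0$ there is a sequence of graded designs that attains this order uniformly in $0<\mu\le\bar\mu$.
\end{theorem}

We can also optimize the design when the regularization parameter is prescribed.

\begin{theorem}[Best design for a given regularization parameter]\label{thm:mu}
If $\nu$ is not borderline, then uniformly in $0<\mu\le n$,
\[
\inf_{X\in\Omega^n}\cE(X,\mu)\asymp n^{-\frac{2\alpha_3}{2\alpha_3+d}}+(\mu/n)^{\alpha_2/m}.
\]
\end{theorem}

In particular, if $m>m_0$ and $\mu\asymp1$, the best design has error of order $n^{-(2m_0-d)/(2m)}$. So oversmoothing cannot be repaired without decreasing $\mu$. We now restrict the class of designs.

\begin{theorem}[Space-filling designs]\label{thm:sf}
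Suppose that $\nu$ is not borderline and that $(X_n)$ is space-filling.
\begin{enumerate}
\item We have $\inf_\mu\cE(X_n,\mu)\gtrsim n^{-2\alpha_2/(2\alpha_2+d)}$. Some space-filling sequence attains this order.
\item If $\mu/n\asymp n^{-2m/(2\alpha_1+d)}$, then $\cE(X_n,\mu)\lesssim n^{-2\alpha_1/(2\alpha_1+d)}$. If $(X_n)$ is quasi-uniform, no choice of $\mu$ gives a smaller order.
\item If $m\le m_0$ and $\mu\asymp1$, then $\cE(X_n,\mu)\asymp n^{-(2m-d)/(2m)}$.
\end{enumerate}
\end{theorem}

Part 3 shows that the undersmoothed rate of \citet{wang2022} is exact for constant $\mu$. Part 2 shows that their oversmoothed rate needs no lower bound on the separation distance. The next theorem says that the clustering in Definition \ref{def:graded} is necessary. By Theorem \ref{thm:all}, its hypothesis can be met exactly when $m>3/2$ and $\nu>s_2$.

\begin{theorem}[Necessity of clustering]\label{thm:cluster}
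Suppose that $\cE(X_n,\mu_n)\lesssim n^{-2\alpha/(2\alpha+d)}$ for some $\alpha>\alpha_2$. Then there are $\varsigma>0$, radii $\delta_n\ge n^{\varsigma-1/d}$, and unions $G_n$ of balls of radius $\delta_n$, such that $\operatorname{Vol}(G_n)\lesssim n^{-\varsigma}$ and $G_n$ contains all but $O(n^{1-\varsigma})$ points of $X_n$.
\end{theorem}

\begin{example}
Let $\nu>2m$. The table gives the exponent $r$ in $\cE\asymp n^{-r}$.
\begin{center}
\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Imposed correlation & Space-filling, & Quasi-uniform, & Best space-filling, & Best design,\\
function & $\mu\asymp1$ & best $\mu$ & best $\mu$ & $\mu\asymp1$\\\hline
Mat\'ern-$3/2$, $d=1$, $m=2$ & $3/4$ & $5/6$ & $20/23$ & $8/9$\\
Exponential, $d=3$, $m=2$ & $1/4$ & $5/8$ & $20/29$ & $8/11$\\
Exponential, $d=5$, $m=3$ & $1/6$ & $7/12$ & $42/67$ & $7/10$\\\hline
\end{tabular}
\end{center}
In the last row, the level $2m$ would give $12/17$, which no design attains.
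\end{example}

\begin{remark}\label{rem:border}
For borderline $\nu$, the lower bounds in Theorems \ref{thm:mu} and \ref{thm:sf} hold as stated. The upper bounds hold up to a factor $n^{\varepsilon}$ for every $\varepsilon>0$, because \eqref{eq:B} allows us to replace $\nu$ by a number slightly below $\tau$. We do not determine the logarithmic factors in these cases.
\end{remark}

\section{Relationship with kernel ridge regression}\label{sec:krr}

If $y_j=f(x_j)+\epsilon_j$ for a deterministic $f$, then \eqref{eq:pred} is the kernel ridge regression estimator with penalty parameter $\lambda$. Its worst-case error over a Sobolev ball is
\[
\mathcal R_s(X,\mu)=\sup_{\|f\|_{H^s(\Omega)}\le1}\mathbb E\|f-\hat f\|^2_{L_2(\Omega)}.
\]
\citet{wang2022} observed that, for oversmoothed kernels on quasi-uniform designs, the two methods have the same rate when $s=m_0-d/2$. This correspondence extends to all three saturation levels. The proof is in Appendix \ref{app:krr}.

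\begin{theorem}[Kernel ridge regression]\label{thm:krr}
Let $s\ge m$, and put $\nu=s$ and $m_0=s+d/2$. Then Theorems \ref{thm:all}--\ref{thm:cluster} hold with $\mathcal R_s$ in place of $\cE$, and without the logarithmic factor in Theorem \ref{thm:all}.
\end{theorem}

Hence, for $s\ge m$, some design makes Mat\'ern kernel ridge regression attain the minimax rate $n^{-2s/(2s+d)}$ if and only if $s\le s_3$.

\begin{remark}
The theorem of \citet{wang2022} on undersmoothed kernel ridge regression asserts the minimax rate on space-filling designs for $m<s\le2m$, with $\lambda\asymp n^{-2m/(2s+d)}$. For $s>m+1/2$ it needs an additional source condition, such as that of \citet{tuo2020}. Indeed, on quasi-uniform designs the smooth function $f_*$ of Lemma \ref{lem:bdry} has $L_2$ bias at least of order $n^{-(m+1/2)/(2s+d)}$; see Appendix \ref{app:thm}. For any $f$ of smoothness $s$, one of $f\pm f_*$ has at least this bias for infinitely many $n$, while the noise term is of smaller order.
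\end{remark}

\section{Conclusions and discussion}\label{sec:con}

We have found the order of the smallest error that a misspecified Mat\'ern predictor can reach through the choice of design. Oversmoothing has to be corrected by the regularization parameter. Undersmoothing can be corrected by the design alone, up to the level $s_3$. This level is set by the interior of the region when $d\le4$, and by its boundary when $d\ge5$.

Several questions remain. Our designs use the value of $\nu$, and we do not treat sequential designs or parameters estimated from the responses. We have studied orders only, so the constants and the gain at moderate sample sizes are unknown. Finally, we do not know whether Condition (C2) can be dropped from part 2 of Proposition \ref{prop:low}.

\appendix

\section{Reproducing kernel Hilbert space and notation}

We write $\|\cdot\|$ for the norm of $L_2(\RR^d)$, $\|\cdot\|_D$ for that of $L_2(D)$, and $\|f\|_{H^s}=\|\jw^s\cF(f)\|$. The norm of $H^s(\Omega)$ is the smallest norm of an extension. By Theorem 10.12 of \citet{wendland2004}, the reproducing kernel Hilbert space of $\Phi$ on $\RR^d$ is $H=H^m(\RR^d)$, with
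\[
\ip fg=\int (Lf)\,g,\qquad L=c_\Phi(\kappa^2-\Delta)^m,\qquad c_\Phi>0.
\]
Define $\cA(f,g)=\ip fg+\mu^{-1}\sum_jf(x_j)g(x_j)$ and $\|g\|_\cA^2=\cA(g,g)$. For complex functions the second argument is conjugated. For $y\in\RR^n$, the function $u(\cdot)^Ty$ minimizes $\|g\|_\Phi^2+\mu^{-1}\sum_j(y_j-g(x_j))^2$ over $H$. Therefore, for $f,g\in H$,
\begin{align}
\cA(u^Ty,g)&=\mu^{-1}\sum_jy_jg(x_j),& \|u^Ty\|_\cA^2&\le|y|^2/\mu,\label{eq:normal}\\
\cA(f-Sf,g)&=\ip fg,& \|f-Sf\|_\cA&\le\|f\|_\Phi.\label{eq:err}
\end{align}
Let $\Lambda_x$ be the functional $f\mapsto f(x)-Sf(x)$, and let $e_\omega(x)=e^{i\omega^Tx}$. By (C3),
\begin{equation}\label{eq:B}
\cB\asymp\int_\Omega\|\Lambda_x\|_{H^{-m_0}}^2dx\asymp\int_{\RR^d}\|e_\omega-Se_\omega\|_\Omega^2\jw^{-2m_0}d\omega .
\end{equation}
In particular, an upper bound for $\cE$ remains valid when $\nu$ is increased.

For $t>0$ put $\Omega_t=\{b\ge t\}$. By (C1), $\Omega$ satisfies an interior cone condition and $\operatorname{Vol}(\Omega\setminus\Omega_t)\lesssim t$. Let $N(x,r)$ be the number of design points in $B(x,r)$, counted with multiplicity. A function $\chi$ is \emph{smooth at scale $t$} if $\|\nabla^i\chi\|_\infty\le C_it^{-i}$ for all $i\ge0$, with fixed constants $C_i$. We write $j\vee k=\max\{j,k\}$. Let $\Delta_jf$ be the part of $f$ with frequencies $2^j\le\jw<2^{j+1}$, and define the Besov norm
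\[
M(f)=\sum_{j\ge0}2^{j(m+1/2)}\|\Delta_jf\|.
\]
Then $M(f)^2\lesssim\|f\|_{H^m}\|f\|_{H^{m+1}}$. Also $M(f)\lesssim\|f\|_{H^{2m}}$, because $m>1/2$.

We use the following standard facts on pseudodifferential operators \citep[Section 18.1]{hormander1985}. An operator with symbol in $S^r$ maps $H^s$ to $H^{s-r}$. The commutator of operators of orders $r$ and $r'$ has order $r+r'-1$. The bounds are uniform over bounded sets of symbols. Away from the origin, the convolution kernel of $L$ is smooth and $O(|x|^{-d-2m})$, and it decreases rapidly at infinity together with its derivatives.

\section{Proof of Proposition \ref{prop:up}}\label{app:up}

We need four lemmas, which are proved in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:tools}
Let $0<t\le1$ and $f,g\in H$, and put $[g]_t=\|g\|_\Phi+t^{-m}\|g\|_\Omega$.
\begin{enumerate}
\item[(i)] If the supports of $f$ and $g$ are at distance at least $t$, then $|\ip fg|\lesssim t^{-2m}\|f\|\|g\|$ and $|\ip fg|\lesssim t^{-m}\|f\|_\Phi\|g\|$.
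\item[(ii)] We can write $g=g_1+g_2$, where $g_2$ is supported in $\{b\le t/2\}$ and $\|g_1\|_\Phi+t^{-m}\|g_1\|+\|g_2\|_\Phi\lesssim[g]_t$.
\item[(iii)] If $\chi$ is smooth at scale $t$, and $\chi$ and $g$ are supported in $\Omega_t$, then $[\chi g]_t\lesssim[g]_t$ and
\[
|\ip{\chi f}g-\ip f{\chi g}|\lesssim[f]_t\,[g]_t^{1-\frac1{2m}}\,(t^{-m}\|g\|)^{\frac1{2m}}.
\]
\item[(iv)] For $x\in\Omega$, $|g(x)|\lesssim t^{-d/2}\|g\|_{\Omega\cap B(x,t)}+t^{m-d/2}\|g\|_\Phi$.
\item[(v)] If the functions $\phi_i$ are smooth at scale $t$ and supported in disjoint balls of radius at most $2t$, then $\|\sum_ic_i\phi_i\|_\Phi^2\lesssim t^{d-2m}\sum_i|c_i|^2$.
\end{enumerate}
\end{lemma}

We say that $(X,\mu)$ \emph{resolves a set $D$ at scale $r$} if $N(x,r)\ge\mu r^{d-2m}$ for all $x\in D\cap\Omega$. It then resolves $D$ at every larger scale.

\begin{lemma}\label{lem:samp}
If $(X,\mu)$ resolves $D$ at scale $r\le1$, and $g\in H$ vanishes on $\Omega\setminus D$, then $\|g\|_\Omega\lesssim r^m\|g\|_\cA$.
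\end{lemma}

For a closed set $F$, let $\Pi_F$ be the orthogonal projection in $H$ whose null space consists of the functions vanishing on $F$. Thus $\Pi_Ff$ is the extension of $f|_F$ with the smallest norm. Put $f_\Omega=\Pi_\Omega f$, so that $f_\Omega=f$ on $\Omega$ and $Sf_\Omega=Sf$.

\begin{lemma}\label{lem:ext}
Let $f\in H^{2m}(\RR^d)$, $g\in H$ and $t>0$.
\begin{enumerate}
\item[(i)] If $g$ vanishes on $\Omega_t$, then $|\ip{f_\Omega}g|\lesssim t^{1/2}M(f)\|g\|_\Phi$.
\item[(ii)] If $g$ is supported in $\{t\le b\le4t\}$, then $|\ip{f_\Omega}g|\lesssim\big(t^{1/2-m}M(f)+\|Lf\|_{\{t/2\le b\le5t\}}\big)\|g\|$.
\item[(iii)] If $t\le1$, then $|\ip{f_\Omega}g|\lesssim t^{1/2}M(f)[g]_t$.
\end{enumerate}
\end{lemma}

Given $0<t_0\le1$, put $t_k=2^kt_0$, and let $K\ge0$ be the first index with $t_K\ge\max b$. Then $t_K\le1$. Define the layers
\[
D_0=\{x\in\RR^d:b(x)\le t_1\},\qquad D_k=\{t_{k-1}\le b\le t_{k+1}\},\quad 1\le k\le K.
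\]
Note that $D_0$ contains the exterior of $\Omega$. The next lemma is the main estimate. It says that each layer contributes to the error according to its own resolution, although $L$ is in general nonlocal.

\begin{lemma}\label{lem:weight}
Let $\bar\gamma=\frac12-\frac1{8m}$. There is $\eta\in(0,1/2]$, depending only on $\Omega$ and $\Phi$, with the following property. Suppose that $\rho_0=\eta t_0$, that $\rho_k\le\rho_{k+1}\le2^{\bar\gamma}\rho_k$, and that $(X,\mu)$ resolves $D_k$ at scale $\rho_k$ for $0\le k\le K$. Let $e\in H$ satisfy $|\cA(e,g)|\le V_k\|g\|_\cA$ for each $k$ and all $g\in H$ supported in $D_k$. Then
\[
\|e\|_\Omega^2\lesssim\sum_{k=0}^K\rho_k^{2m}V_k^2 .
\]
\end{lemma}

We use this $\eta$ in \eqref{eq:mesh}, and from now on constants may depend on it. We require $\zeta\le\min\{\gamma,1/(8m)\}$, and decrease $\zeta$ further in Step 2.

\medskip\noindent\textbf{Step 1: A general bias bound.}
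Suppose that the scales $\rho_k$ and the design are as in Lemma \ref{lem:weight}. Take $e=f_\Omega-Sf$, so that $\cA(e,g)=\ip{f_\Omega}g$ by \eqref{eq:err}. By Lemmas \ref{lem:ext} and \ref{lem:samp}, we may take
\[
V_0\lesssim t_0^{1/2}M(f),\qquad V_k\lesssim\rho_k^m\big(t_k^{1/2-m}M(f)+\|Lf\|_{\{t_k/4\le b\le5t_k/2\}}\big),\quad k\ge1.
\]
The sets in the last term have bounded overlap. Hence
\begin{equation}\label{eq:genbias}
\|f-Sf\|_\Omega^2\lesssim\rho_K^{4m}\|f\|_{H^{2m}}^2+M(f)^2\sum_{k=0}^K\rho_k^{4m}t_k^{1-2m}.
\end{equation}

\noindent\textbf{Step 2: The cost of a graded design.}
Put $t_0=a/\eta$, $r_k=2^ka=\eta t_k$ and $\rho_k=\rho(r_k)$. We have $\rho(a)=a$ and $0\le t\rho'(t)/\rho(t)\le\bar\gamma$ almost everywhere. So the $\rho_k$ satisfy the growth conditions of Lemma \ref{lem:weight}, and $\rho(t)\le t$. It follows that $\varrho$ is $1$-Lipschitz, and that $2^{-1/2}\le\varrho/\rho_k\le2^{1/2}$ on $D_k\cap\Omega$.

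The balls in Definition \ref{def:graded} are disjoint, so the cone condition gives $I_p\lesssim\int_\Omega\varrho^{-p}\lesssim a^{-p}$ for $p>0$. The number of sites is $I_d$, and therefore $\sum_zn_z\le n/2+I_d\le3n/4$. More precisely,
\[
I_p\lesssim\sum_kr_k\rho_k^{-p}\lesssim\ell^{-p}+a^{-p(1-\gamma)}\sum_kr_k^{1-p\gamma}\max(a/r_k,r_k)^{-p\zeta}.
\]
For small $\zeta$, the last sum is $O(1)$ if $p\gamma<1$, and $O(a^{1-p\gamma})$ if $p\gamma>1$. Since $\theta(1-\gamma)\le1$, in both cases
\begin{equation}\label{eq:Ip}
I_p\lesssim\ell^{-p}+a^{1-p}.
\end{equation}
If $p\gamma=1$, the sum is $O(a^{-p\zeta})$, and \eqref{eq:Ip} still holds for small $\zeta$ provided that $\theta(1-\gamma)<1$. For $p=d/2$, we have $p\gamma<1$ if $d\le4$ and $p\gamma>1$ if $d\ge5$. For $p=2m$, we have $p\gamma=1$ only if $m=3/2$. So \eqref{eq:Ip} holds for $p=d/2$, and for $p=2m$ unless $m=\theta=3/2$.

\medskip\noindent\textbf{Step 3: The bias for a smooth function.}
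Let $x\in D_k\cap\Omega$. By maximality there is a site $z$ with $|x-z|\le(\varrho(x)+\varrho(z))/4$. The Lipschitz property gives $|x-z|\le\frac23\varrho(x)<\rho_k$ and $\varrho(z)\le3\rho_k$. Thus
\[
N(x,\rho_k)\ge n_z\ge\frac{n(3\rho_k)^{d-2m}}{4I_{2m}}\ge\mu\rho_k^{d-2m}
\]
once $\lambda I_{2m}\le3^{d-2m}/4$. So each $D_k$ is resolved at scale $\rho_k$, and $\Omega$ is resolved at scale $\ell$. Since $4m\gamma=2m-1$,
\[
\sum_k\rho_k^{4m}r_k^{1-2m}\le a^{2m+1}\sum_k\max(a/r_k,r_k)^{4m\zeta}\lesssim a^{2m+1}.
\]
Now \eqref{eq:genbias} gives
\begin{equation}\label{eq:bias}
\|f-Sf\|_\Omega^2\lesssim\ell^{4m}\|f\|^2_{H^{2m}}+a^{2m+1}M(f)^2 .
\end{equation}
This step applies to every design that has at least $n_z$ points at each site $z$, wherever its other points are.

\medskip\noindent\textbf{Step 4: Stability and variance.}
Let $y\in\RR^n$, and let $\bar y_z$ be the mean of its entries at the site $z$. We claim that
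\begin{equation}\label{eq:stab}
\|u^Ty\|_\Omega^2\lesssim\sum_z\varrho(z)^d\bar y_z^2 .
\end{equation}
Fix $\phi\in C_c^\infty(B(0,1/4))$ with $\phi(0)=1$, and put $h=\sum_z\bar y_z\phi((\cdot-z)/\varrho(z))$. Then $h(z)=\bar y_z$, so $u^Ty=Sh$ by \eqref{eq:normal}. Write $h=\sum_jh_j$, where $h_0$ collects the sites with $b(z)\le t_0$, and $h_j$ those with $t_{j-1}<b(z)\le t_j$. Let $U_j^2$ be the corresponding part of the sum in \eqref{eq:stab}. Then $\|h_j\|\asymp U_j$, and $\|h_j\|_\Phi\lesssim\rho_j^{-m}U_j$ by Lemma \ref{lem:tools}(v).

If $|j-k|\ge3$, the support of $h_j$ is at distance at least $t_{j\vee k}/8$ from $D_k$. By \eqref{eq:err} and Lemma \ref{lem:tools}(i), Lemma \ref{lem:weight} applies to $e=h-Sh$ with
\[
\rho_k^mV_k\lesssim\sum_{|j-k|\le2}U_j+\sum_j(\rho_k/t_{j\vee k})^mU_j .
\]
As $\rho_k/t_{j\vee k}\le2^{-(j\vee k)/2}$, we obtain $\|h-Sh\|_\Omega^2\lesssim\sum_jU_j^2$. Since also $\|h\|^2\asymp\sum_jU_j^2$, this proves \eqref{eq:stab}. Applying \eqref{eq:stab} to the noise and to the values of a bounded function gives
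\begin{equation}\label{eq:sup}
\cV\lesssim\sum_z\frac{\varrho(z)^d}{n_z}\le\frac{4I_{d/2}^2}n\lesssim\frac{\ell^{-d}+a^{2-d}}n,\qquad\|Sf\|_\Omega\lesssim\sup_\Omega|f| .
\end{equation}

\noindent\textbf{Step 5: The bias for the process.}
Fix $\xi\in C_c^\infty(\RR^d)$ equal to one on $\Omega$. In \eqref{eq:B}, apply \eqref{eq:bias} to $\xi e_\omega$ when $\jw\le1/\ell$, and use the second bound of \eqref{eq:sup} otherwise. This gives
\begin{equation}\label{eq:procbias}
\cB\lesssim\int_{\jw\le1/\ell}\big(\ell^{4m}\jw^{4m}+a^{2m+1}\jw^{2m+1}\big)\jw^{-2\nu-d}d\omega+\ell^{2\nu}\lesssim\beta(\ell)+a^{2m+1}.
\end{equation}
Indeed, the term containing $a$ is $O(a^{2m+1})$ if $\nu>m+1/2$. It is $O(\ell^{2\nu})$ if $\nu<m+1/2$, because $a\le\ell$, and also if $\nu=m+1/2$, because $\theta>1$. \qed

\section{Proof of Proposition \ref{prop:low}}\label{app:low}

Fix $\phi_0\in C_c^\infty(B(0,2))$ with $0\le\phi_0\le1$ and $\phi_0=1$ on $B(0,1)$. Choose $C_0$ such that $\|\phi_0(\cdot/\delta)\|_\Phi^2\le C_0\delta^{d-2m}$ for $\delta\le1$. For $z\in\Omega$, call $B(z,\delta)$ \emph{heavy} if $N(z,\delta)>4C_0\mu\delta^{d-2m}$, and \emph{light} otherwise. We show that heavy balls cause variance and that light balls cause bias. Throughout this appendix, $\delta\le\delta_0$ for a small constant $\delta_0$, and a \emph{family} is a set of balls of radius $\delta$ whose centers lie in $\Omega$ and are at least $4\delta$ apart.

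\begin{lemma}\label{lem:heavy}
If a family contains $J$ heavy balls, then $\cV\gtrsim J^2\delta^d/n$ and $\lambda J\delta^{d-2m}\lesssim1$.
\end{lemma}

\begin{proof}
The second bound follows by counting points. For the first, let $B(z,\delta)$ be heavy and put $f=\phi_0((\cdot-z)/\delta)$. By \eqref{eq:err},
\[
\sum_j(f-Sf)(x_j)^2\le C_0\mu\delta^{d-2m},\qquad\|Sf\|_\Phi\lesssim\delta^{d/2-m}.
\]
So $Sf(x_j)>1/2$ for some $x_j\in B(z,\delta)$. Lemma \ref{lem:tools}(iv) at $x_j$, with $t$ a small multiple of $\delta$, gives $\|Sf\|^2_{\Omega\cap B(z,2\delta)}\gtrsim\delta^d$. By the Cauchy--Schwarz inequality, $Sf(x)^2\le|u(x)|^2N(z,2\delta)$. Hence
\[
\int_{\Omega\cap B(z,2\delta)}|u(x)|^2dx\gtrsim\delta^d/N(z,2\delta).
\]
The doubled balls are disjoint, so their counts sum to at most $n$, and the reciprocals of the counts sum to at least $J^2/n$.
\end{proof}

Suppose that $g$ is a sum of $J$ functions that are smooth at scale $\delta$ and supported in different light balls of a family. Then Lemma \ref{lem:tools}(v) and the definition of a light ball give
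\begin{equation}\label{eq:light}
\|g\|_\cA^2\lesssim J\delta^{d-2m}.
\end{equation}
Fix a closed cube $Q$ in the interior of $\Omega$, and a smooth $\xi$ supported in the interior of $\Omega$ with $\xi=1$ on $Q$. Put $f_\omega=L^{-1}(\xi e_\omega)$.

\begin{lemma}\label{lem:int}
If a family contains $J\asymp\delta^{-d}$ light balls inside $Q$, then $\|f_\omega-Sf_\omega\|_\Omega\gtrsim\delta^{2m}$ for all $|\omega|\le1/\delta$, and $\cB\gtrsim\beta(\delta)$.
\end{lemma}

\begin{proof}
Let $z_i$ be the centers of these balls. Put $g=e_\omega\sum_i\phi_0(2(\cdot-z_i)/\delta)$ and $e=f_\omega-Sf_\omega$. By \eqref{eq:err}, $\cA(e,g)=\int\xi e_\omega\bar g\gtrsim1$. With \eqref{eq:light}, this gives $\|e\|_\cA^2\gtrsim\delta^{2m}$. On the other hand, $\|e\|_\cA^2=\int\xi e_\omega\bar e\lesssim\|e\|_\Omega$. This proves the first claim.

Next, $\Lambda_x(f_\omega)=(2\pi)^{d/2}\cF(\xi L^{-1}\Lambda_x)(-\omega)$. Therefore
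\[
\int|\Lambda_x(f_\omega)|^2\jw^{4m-2m_0}d\omega\asymp\|\xi L^{-1}\Lambda_x\|_{H^{2m-m_0}}^2\lesssim\|\Lambda_x\|^2_{H^{-m_0}}.
\]
Integrating over $x\in\Omega$ and using \eqref{eq:B}, we get $\cB\gtrsim\delta^{4m}\int_{|\omega|\le1/\delta}\jw^{4m-2m_0}d\omega\asymp\beta(\delta)$.
\end{proof}

For the boundary we use the transmission property. Let $O$ be a bounded open set with smooth boundary. Let $q\in C^\infty(\bar O)$ be positive in $O$, with $q=0$ and $\nabla q\ne0$ on $\partial O$. If $w=q^mv$ in $O$ with $v\in C^\infty(\bar O)$, and $w=0$ outside $O$, then $(Lw)|_O\in C^\infty(\bar O)$. This is Theorem 18.2.18 of \citet{hormander1985}, restated as Proposition 1 in \citet{grubb2015}. Its hypothesis holds because the homogeneous terms of the symbol of $L$ are multiples of $|\omega|^{2m-2j}$, $j=0,1,\ldots$.

\begin{lemma}\label{lem:bdry}
There are a Schwartz function $f_*$ and a nonempty relatively open set $\Gamma\subset\partial\Omega$, depending only on $\Omega$ and $\Phi$, with the following property. If a family contains $J\asymp\delta^{1-d}$ light balls centered on $\Gamma$, then $\|f_*-Sf_*\|_\Omega^2\gtrsim\delta^{2m+1}$ and $\cB\gtrsim\delta^{2m+1}$.
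\end{lemma}

\begin{proof}
By (C2), after a rigid motion $\Omega$ coincides near the origin with $\{x_d\le\varphi(x')\}$, where $x=(x',x_d)$, $\varphi$ is smooth, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Let
\[
w(x)=\chi(x)\,(x_d-\varphi(x'))_+^m,
\]
where $\chi$ is a smooth cutoff with small support, equal to one near the origin. Then $w\in H$ and $w=0$ on $\Omega$. Away from the support of $w$, the function $Lw$ is smooth and rapidly decreasing. Together with the transmission property, this shows that $Lw$ agrees outside $\Omega$ with a Schwartz function $G$. Put $f_*=L^{-1}G$.

The distribution $L(f_*-w)$ is supported in $\Omega$. So $f_*-w$ is orthogonal to all functions in $H$ that vanish near $\Omega$. These are dense among the functions that vanish on $\Omega$, as shown in Appendix \ref{app:ext}. Hence $(f_*)_\Omega=f_*-w$.

For $\phi\in C_c^\infty(B(0,1))$ and $z\in\partial\Omega$ near the origin, put $\phi_z=\phi((\cdot-z)/\delta)$. As $(z,\delta)\to0$,
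\begin{align*}
\frac{\ip w{\phi_z}}{c_\Phi\delta^{d-m}}&=\int\delta^{-m}w(z+\delta y)\,(\kappa^2\delta^2-\Delta)^m\phi(y)\,dy\\
&\longrightarrow T(\phi):=\int(y_d)_+^m\,(-\Delta)^m\phi(y)\,dy .
\end{align*}
Here dominated convergence applies, since the integrand is $O(|y|^m(1+|y|)^{-d-2m})$. Let $\phi_1(y_d)=\int\phi(y',y_d)dy'$. Inserting a factor $e^{-\varepsilon y_d}$ and letting $\varepsilon\downarrow0$ shows that $T(\phi)$ is a positive multiple of
\[
\int_\RR(-i\omega)^{-m-1}|\omega|^{2m}\cF(\phi_1)(\omega)\,d\omega .
\]
As a functional of $\phi_1$, this is a nonzero homogeneous distribution, so it does not vanish on any neighborhood of zero. We can therefore fix $\phi$ with $T(\phi)<0$. Since $\ip{f_*}{\phi_z}=O(\delta^d)$, there is a neighborhood $\Gamma$ of the origin in $\partial\Omega$ such that
\[
\ip{(f_*)_\Omega}{\phi_z}\gtrsim\delta^{d-m}\qquad\text{for } z\in\Gamma,\ \delta\le\delta_0 .
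\]

Now let $g$ be the sum of the $\phi_z$ over the centers of the light balls, and put $e=(f_*)_\Omega-Sf_*$. By \eqref{eq:err} and \eqref{eq:light},
\[
\|e\|_\cA^2\ge\frac{\ip{(f_*)_\Omega}g^2}{\|g\|_\cA^2}\gtrsim J\delta^d\asymp\delta .
\]
By \eqref{eq:err} and Lemma \ref{lem:ext}(iii), for every $t\le1$,
\[
\|e\|_\cA^2=\ip{(f_*)_\Omega}e\le Ct^{1/2}\|e\|_\cA+Ct^{1/2-m}\|e\|_\Omega .
\]
If $t$ is a small enough multiple of $\delta$, the first term on the right is at most $\|e\|_\cA^2/2$. Thus $\|f_*-Sf_*\|_\Omega=\|e\|_\Omega\gtrsim\delta^{m+1/2}$. Finally, \eqref{eq:B} gives $\|f_*-Sf_*\|_\Omega^2\lesssim\cB\,\|f_*\|_{H^{m_0}}^2$.
\end{proof}

To prove part 1 of the proposition, take a family of $\asymp\delta^{-d}$ balls inside $Q$. If at least half of them are light, Lemma \ref{lem:int} gives $\cB\gtrsim\beta(\delta)$. Otherwise Lemma \ref{lem:heavy} applies with $J\asymp\delta^{-d}$. For part 2, take a family of $\asymp\delta^{1-d}$ balls centered on $\Gamma$, and use Lemma \ref{lem:bdry} in the same way. \qed

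\section{Proofs of Theorems \ref{thm:all}--\ref{thm:cluster}}\label{app:thm}

\subsection{Lower bounds in Theorems \ref{thm:all} and \ref{thm:mu}}

Use part 1 of Proposition \ref{prop:low} with $\delta=n^{-1/(2\tau+d)}$, and part 2 with $\delta=n^{-1/(2m+d-1)}$. For all $X$ and $\mu$,
\[
\cE(X,\mu)\gtrsim n^{-\frac{2\tau}{2\tau+d}}+n^{-\frac{2m+1}{2m+d-1}}\ge n^{-\frac{2\alpha_3}{2\alpha_3+d}}.
\]
Here we used that $\alpha_3=\tau$ for $d\le4$, and that $\frac{2s_3}{2s_3+d}=\frac{2m+1}{2m+d-1}$ for $d\ge5$. If $\nu=2m$, part 1 with $\delta=(n\log n)^{-1/(4m+d)}$ gives the bound with the logarithmic factor.

Next, take $\delta$ to be a small multiple of $\min\{1,\lambda\}^{1/(2m)}$ in part 1, and of $\min\{1,\lambda\}^{1/(2m-1)}$ in part 2. The conclusions about $\lambda$ then fail, and so
\begin{equation}\label{eq:lam}
\cB\gtrsim\min\{1,\lambda\}^{\tau/m}+\min\{1,\lambda\}^{\frac{2m+1}{2m-1}}\ge\min\{1,\lambda\}^{\alpha_2/m}.
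\end{equation}

\subsection{Upper bound in Theorem \ref{thm:mu}}

The following argument also covers $\nu=m+1/2$. If $\nu>m+1/2$, take $\theta=\tau/(m+1/2)$. Otherwise $\alpha_2=\alpha_3=\tau$, and we take $\theta>1$ sufficiently close to one. In both cases $\theta d<2\tau+d$ and
\begin{equation}\label{eq:expo}
a^{2m+1}\le\ell^{2\tau},\qquad\ell^{-2m}+a^{1-2m}\le2\ell^{-2m\tau/\alpha_2},\qquad\ell^{-d}+a^{2-d}\le2\ell^{-d\tau/\alpha_3}.
\end{equation}
For a large constant $C_1\ge1$, define $\ell$ by
\[
\ell^{2\tau}=C_1\big(n^{-\frac{2\alpha_3}{2\alpha_3+d}}+\lambda^{\alpha_2/m}\big).
\]
If $\ell$ exceeds the constant $c$ of Proposition \ref{prop:up}, we only need $\cE\lesssim1$. This holds when all points coincide. Otherwise, $\ell\ge n^{-1/(2\tau+d)}$ gives $a^{-d}=o(n)$, and \eqref{eq:expo} gives $\lambda I_{2m}\lesssim C_1^{-m/\alpha_2}$. So Proposition \ref{prop:up} applies if $C_1$ is large, and
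\[
\cE\lesssim\ell^{2\tau}+\ell^{-d\tau/\alpha_3}/n\lesssim\ell^{2\tau}.
\]
The same design satisfies this bound for all smaller values of $\mu$. \qed

\subsection{Upper bound in Theorem \ref{thm:all}}

Suppose first that $\nu<2m$. The previous argument with a sufficiently small $\mu$ gives the stated order. If $m\le m_0$, we may take $\mu=\bar\mu$, because $\alpha_2/m\ge2\alpha_3/(2\alpha_3+d)$. Indeed, either $\alpha_2=s_2>m$, or $\alpha_2=\alpha_3=\nu$ and the inequality reads $\nu/m\ge\nu/m_0$.

If $\nu\ge2m$ and $d\ge5$, replace $\nu$ by a number in $(s_3,2m)$ and use the first case.

If $\nu\ge2m$ and $d\le4$, take $\theta=4m/(2m+1)$. Put $\ell=n^{-1/(4m+d)}$ if $\nu>2m$, and $\ell=(n\log n)^{-1/(4m+d)}$ if $\nu=2m$. Then $a^{-d}\le a^{-2m}\le\ell^{-4m}=o(n)$. Since $I_{2m}\lesssim a^{-2m}$, Proposition \ref{prop:up} applies for all $\mu\le\bar\mu$. As $a^{2m+1}=\ell^{4m}$ and $a^{2-d}\le\ell^{-d}$, it gives $\cE\lesssim\beta(\ell)+\ell^{-d}/n$, which is the stated order. \qed

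\subsection{Proof of Theorem \ref{thm:sf}}

For a space-filling sequence, the cone condition and a volume comparison give
\begin{equation}\label{eq:count}
N(x,\delta)\gtrsim n\delta^d\qquad\text{for } x\in\Omega,\quad Cn^{-1/d}\le\delta\le1 .
\end{equation}

\noindent\textbf{Lower bounds.}
By \eqref{eq:lam}, we may assume that $\lambda$ is small. Let $\delta$ be a large multiple of $\max\{\lambda^{1/(2m)},n^{-1/d}\}$. By \eqref{eq:count}, every ball of radius $\delta$ is heavy. Lemma \ref{lem:heavy} gives
\begin{equation}\label{eq:var}
\cV\gtrsim\min\{1,\lambda^{-d/(2m)}/n\}.
\end{equation}
This is the lower bound in part 3. Adding \eqref{eq:lam} and minimizing over $\lambda$ gives the lower bound in part 1.

Now let the sequence be quasi-uniform, and put $\delta=c_1\lambda^{1/(2m)}$ with a small constant $c_1$. If $\delta<n^{-1/d}$, then $\cV\gtrsim1$ by \eqref{eq:var}. Otherwise $N(x,\delta)\lesssim n\delta^d=c_1^{2m}\mu\delta^{d-2m}$, so every ball of radius $\delta$ is light. Lemma \ref{lem:bdry} then shows that $\|f_*-Sf_*\|_\Omega^2$ and $\cB$ are at least of order $\lambda^{s_1/m}$. With \eqref{eq:lam} we get $\cB\gtrsim\lambda^{\alpha_1/m}$. Adding \eqref{eq:var} and minimizing gives the lower bound in part 2.

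\medskip\noindent\textbf{Upper bounds.}
Suppose that $(X,\mu)$ resolves $\Omega$ at scale $\ell$ and that $\lambda\asymp\ell^{2m}$. By \eqref{eq:normal} and Lemma \ref{lem:samp}, $\|u^Ty\|_\Omega^2\lesssim\ell^{2m}|y|^2/\mu$. By Lemma \ref{lem:tools}(iv), also $|u(x)^Ty|^2\lesssim\ell^{2m-d}|y|^2/\mu$ for $x\in\Omega$. Hence
\begin{equation}\label{eq:coarse}
\|Sf\|_\Omega\lesssim\sup_\Omega|f|,\qquad\cV\lesssim\ell^{-d}/n .
\end{equation}

For parts 2 and 3, let $\ell$ be a large multiple of $\lambda^{1/(2m)}$. By \eqref{eq:count}, $\Omega$ is resolved at scale $\ell$. Using \eqref{eq:genbias} with $t_0=\ell/\eta$ and all $\rho_k=\ell$, we obtain \eqref{eq:bias} with $a=\ell$. Since $\nu\ne m+1/2$, \eqref{eq:procbias} holds with $a=\ell$, with \eqref{eq:coarse} in place of \eqref{eq:sup}. Thus
\[
\cE\lesssim\lambda^{\alpha_1/m}+\lambda^{-d/(2m)}/n .
\]
This gives part 2. It also gives part 3, where $\alpha_1\ge m-d/2$.

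For part 1, we may assume $\nu>m+1/2$, since otherwise $\alpha_2=\alpha_1$. Take $\theta=\alpha_2/(m+1/2)$ and $\ell=n^{-1/(2\alpha_2+d)}$. Then $a^{-d}=o(n)$ and $I_{2m}\lesssim\ell^{-2m}$. Let $\lambda$ be a small multiple of $\ell^{2m}$. Place $n_z$ points at each site $z$, and spread the remaining points, of which there are at least $n/4$, with fill distance $O(n^{-1/d})$. Step 3 of Appendix \ref{app:up} applies to this space-filling design, and so do \eqref{eq:coarse} and \eqref{eq:procbias}. Therefore $\cE\lesssim\ell^{2\alpha_2}+\ell^{-d}/n$. \qed

\subsection{Proof of Theorem \ref{thm:cluster}}

Put $\ell=n^{-1/(2\alpha+d)}$. By the hypothesis and \eqref{eq:lam}, $\cV\lesssim\ell^{-d}/n$ and $\lambda\lesssim\ell^{2m\alpha/\alpha_2}$. Fix $1<r<\min\{\alpha/\alpha_2,\,1+2\alpha/d\}$ and put $\delta_n=\ell^r$. Cover $\Omega$ by the balls of radius $\delta_n$ around a maximal $\delta_n$-separated subset, and let $G_n$ be the union of the heavy ones. The number of points in the light balls is at most of order
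\[
\delta_n^{-d}\cdot\mu\delta_n^{d-2m}\lesssim n\,\ell^{2m(\alpha/\alpha_2-r)}.
\]
If there are $J$ heavy balls, a fixed fraction of them have centers at least $4\delta_n$ apart. Lemma \ref{lem:heavy} gives $J^2\delta_n^d\lesssim\ell^{-d}$. Hence $\operatorname{Vol}(G_n)\lesssim J\delta_n^d\lesssim\ell^{(r-1)d/2}$. The claims follow for small $\varsigma$. \qed

\section{Proof of Theorem \ref{thm:krr}}\label{app:krr}

We have $\mathcal R_s=\cB_s+\cV$, where $\cB_s=\sup\{\|f-Sf\|_\Omega^2:\|f\|_{H^s}\le1\}$ is nonincreasing in $s$. It suffices to check the bias bounds used above, with $\cB_s$ in place of $\cB$ and with $\beta(\delta)=\delta^{2\tau}$ for all $s$.

For the lower bounds, note that $\|f_\omega\|_{H^s}\lesssim\jw^{s-2m}$. In Lemma \ref{lem:int}, take $|\omega|=1/\delta$ if $s\le2m$ and $\omega=0$ otherwise, and pass to the real or the imaginary part. This gives $\cB_s\gtrsim\delta^{2\tau}$. In Lemma \ref{lem:bdry}, the function $f_*$ gives $\cB_s\gtrsim\delta^{2m+1}$.

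For the upper bounds, \eqref{eq:err} gives $\cB_s\lesssim1$ for the one-point design. All other designs used above resolve $\Omega$ at scale $\ell$ and satisfy \eqref{eq:bias}. Let $\|f\|_{H^s}\le1$, and write $f=f_1+f_2$, where $f_1$ contains the frequencies with $\jw\le1/\ell$. By Lemma \ref{lem:samp} and \eqref{eq:err}, $\|f_2-Sf_2\|_\Omega\lesssim\ell^m\|f_2\|_\Phi\lesssim\ell^s$. Moreover,
\[
\ell^{4m}\|f_1\|_{H^{2m}}^2\le\ell^{2\tau},\qquad M(f_1)^2\lesssim\sum_{2^j\le1/\ell}2^{j(2m+1-2s)}.
\]
So \eqref{eq:bias} gives $\cB_s\lesssim\ell^{2\tau}+a^{2m+1}$, by the same case distinction as in \eqref{eq:procbias}. \qed

\section{Proof of auxiliary lemmas}\label{app:aux}

Fix an even $\psi\in C_c^\infty(B(0,1))$ with integral one, whose moments of orders $1,\ldots,\lceil m\rceil$ vanish. Let $P_t$ be convolution with $t^{-d}\psi(\cdot/t)$. It is self-adjoint and uniformly bounded on $H$ and on $L_2(\RR^d)$. The Fourier multiplier of $I-P_t$ is $O(\min\{1,|t\omega|^{m+1}\})$. For $t\le1$,
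\begin{equation}\label{eq:moll}
\|g-P_tg\|\lesssim t^m\|g\|_\Phi,\qquad\|P_tg\|_\Phi\lesssim t^{-m}\|g\| .
\end{equation}

\subsection{Proof of Lemma \ref{lem:tools}}

(i) The first bound follows from the bound on the kernel of $L$ and Young's inequality. For the second, write
\[
\ip fg=\ip f{P_{t/2}g}+\ip{f-P_{t/2}f}g .
\]
The supports in the last term are at distance at least $t/2$. Now use the first bound and \eqref{eq:moll}.

(ii) Take $g_1=g-P_{t/2}g+P_{t/2}(\mathbf 1_\Omega g)$ and $g_2=g-g_1=P_{t/2}(\mathbf 1_{\RR^d\setminus\Omega}\,g)$. The bounds on $g_1$ follow from \eqref{eq:moll}, and $\|g_2\|_\Phi\le\|g\|_\Phi+\|g_1\|_\Phi$.

(iii) Write $\tilde h=h(t\,\cdot)$ for a function $h$. Then $\|h\|_\Phi+t^{-m}\|h\|\asymp t^{d/2-m}\|\tilde h\|_{H^m}$. All derivatives of $\tilde\chi$ are uniformly bounded, so multiplication by $\tilde\chi$ is bounded on $H^m$. This gives the first claim.

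For the second claim, split $f=f_1+f_2$ by (ii). Then $\chi f_2=0$, and (i) gives $|\ip{f_2}{\chi g}|\lesssim[f]_t\,t^{-m}\|g\|$, which is within the stated bound. After rescaling, $L$ becomes $c_\Phi t^{-2m}$ times the operator with symbol $(\kappa^2t^2+|\omega|^2)^m$. A cutoff near $\omega=0$ splits this symbol into a bounded multiplier and a symbol in $S^{2m}$, uniformly in $t\le1$. So the contribution of $f_1$ is at most a constant times
\[
t^{d-2m}\big(\|\tilde f_1\|\|\tilde g\|+\|\tilde f_1\|_{H^m}\|\tilde g\|_{H^{m-1}}\big)\le2t^{d-2m}\|\tilde f_1\|_{H^m}\|\tilde g\|_{H^{m-1/2}}.
\]
It remains to use H\"older's inequality in the form $\|\tilde g\|_{H^{m-1/2}}\le\|\tilde g\|_{H^m}^{1-1/(2m)}\|\tilde g\|^{1/(2m)}$.

(iv) Let $x+\mathcal C\subset\Omega$ be an interior cone of fixed shape, with $\mathcal C\subset B(0,1)$. Choose $\psi_1\in C_c^\infty$ supported in $\mathcal C$, with the same moments up to order $\lceil m\rceil$ as $\psi$. Up to a rotation, it does not depend on $x$. Then
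\[
\Big|g(x)-\int g(x+ty)\psi_1(y)dy\Big|\lesssim\int\min\{1,|t\omega|^m\}|\cF(g)(\omega)|d\omega\lesssim t^{m-d/2}\|g\|_\Phi .
\]
The integral on the left is $O(t^{-d/2}\|g\|_{\Omega\cap B(x,t)})$.

(v) By the disjointness of the supports, $\|\sum_ic_i\phi_i\|_{H^k}^2\lesssim t^{d-2k}\sum_i|c_i|^2$ for $k=0$ and $k=\lceil m\rceil$. H\"older's inequality gives the bound for $k=m$. \qed

\subsection{Proof of Lemma \ref{lem:samp}}

We use Theorem 4.1 of \citet{arcangeli2007}. It states that, under (C1) and for $m>d/2$, every finite set $A\subset\Omega$ with sufficiently small fill distance $h$ satisfies
\[
\|g\|_\Omega^2\lesssim h^{2m}\|g\|_{H^m}^2+h^d\sum_{y\in A}g(y)^2 .
\]
We may assume that $r$ is small, since $\|g\|_\Omega\lesssim\|g\|_\Phi$. Take a maximal $r$-separated set $\{z_i\}$ in $D\cap\Omega$. In each ball $B(z_i,r)$, choose a design point $y_i$ at which $|g|$ is smallest. Then
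\[
g(y_i)^2\le\mu^{-1}r^{2m-d}\sum_{x_j\in B(z_i,r)}g(x_j)^2 .
\]
Let $A$ consist of the $y_i$ and a finite $r$-net of $\Omega\setminus D$, on which $g$ vanishes. Its fill distance is at most $2r$. The balls $B(z_i,r)$ have bounded overlap, and the claim follows. \qed

\subsection{Proof of Lemma \ref{lem:ext}}\label{app:ext}

Gluing the inward directions of finitely many Lipschitz charts by a partition of unity gives a vector field $v\in C_c^\infty(\RR^d;\RR^d)$ with $b(x+tv(x))\ge ct$ for $x\in\Omega$ and small $t$. After multiplying $v$ by a constant, its flow $\Theta_t$ satisfies $\Theta_t(\Omega)\subset\Omega_t$ for small $t>0$.

Put $\partial_v=v\cdot\nabla$. For a Schwartz function $g$, the function $g_t=g\circ\Theta_t$ satisfies $\partial_tg_t=\partial_vg_t=(\partial_vg)\circ\Theta_t$. Hence
\[
\frac d{dt}\|g_t\|_\Phi^2=\int g_t\,\big([L,\partial_v]-(\operatorname{div}v)L\big)g_t\le C\|g_t\|_\Phi^2,
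\]
because the operator in parentheses has order $2m$. By Gronwall's inequality and density, for small $t$,
\[
\|g\circ\Theta_t\|_\Phi\le(1+Ct)\|g\|_\Phi\quad(g\in H),\qquad\|g-g\circ\Theta_t\|_\Phi\lesssim t\|g\|_{H^{m+1}}\quad(g\in H^{m+1}).
\]
In particular, $g\circ\Theta_t\to g$ for every $g\in H$. If $g$ vanishes on $\Omega$, then $g\circ\Theta_t$ vanishes near $\Omega$. This is the density statement used in Lemma \ref{lem:bdry}.

Let $f\in H^{m+1}$. The function $(\Pi_{\Omega_t}f)\circ\Theta_t+f-f\circ\Theta_t$ equals $f$ on $\Omega$. By minimality, $\|f_\Omega\|_\Phi\le\|\Pi_{\Omega_t}f\|_\Phi+Ct\|f\|_{H^{m+1}}$. The projections are nested, so
\[
\|f_\Omega-\Pi_{\Omega_t}f\|_\Phi^2=\|f_\Omega\|_\Phi^2-\|\Pi_{\Omega_t}f\|_\Phi^2\lesssim t\|f\|_{H^m}\|f\|_{H^{m+1}}.
\]
This bound is trivial when $t$ is not small. Applying it to each $\Delta_jf$ and summing, we obtain, whenever $M(f)<\infty$,
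\begin{equation}\label{eq:shrink}
\|f_\Omega-\Pi_{\Omega_t}f\|_\Phi\lesssim t^{1/2}M(f),\qquad t>0 .
\end{equation}
This proves (i), because $\Pi_{\Omega_t}f$ is orthogonal to every $g$ that vanishes on $\Omega_t$.

Let $T_h$ be the translation by $h\ne0$. The set $F=\Omega\cap(\Omega+h)$ contains both $\Omega_{|h|}$ and $\Omega_{|h|}+h$. By \eqref{eq:shrink} and translation invariance, $\Pi_\Omega f$ and $\Pi_{\Omega+h}f$ are both within $C|h|^{1/2}M(f)$ of $\Pi_Ff$. Also $T_hf_\Omega=\Pi_{\Omega+h}T_hf$ and $\|T_hf-f\|_\Phi\lesssim|h|^{1/2}M(f)$. Therefore $\|T_hf_\Omega-f_\Omega\|_\Phi\lesssim|h|^{1/2}M(f)$. Averaging the square over $|h|\le t$ gives
\begin{equation}\label{eq:besov}
\int\min\{1,|t\omega|^2\}\jw^{2m}|\cF(f_\Omega)(\omega)|^2d\omega\lesssim tM(f)^2 .
\end{equation}
The same bound holds for $f$, and hence for $w=f-f_\Omega$. It implies $\|w-P_tw\|\lesssim t^{m+1/2}M(f)$.

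For (ii), we may assume $t\le1$. With $P=P_{t/2}$,
\[
\ip{f_\Omega}g=\ip{f_\Omega}{Pg}+\ip f{g-Pg}-\ip{w-Pw}g .
\]
The function $Pg$ is supported in $\{t/2\le b\le9t/2\}$. So the first term is $O(t^{1/2-m}M(f)\|g\|)$ by (i) and \eqref{eq:moll}, and the second is $O(\|Lf\|_{\{t/2\le b\le5t\}}\|g\|)$. Since $w$ vanishes on $\Omega$, the function $w-Pw$ is supported in $\{b\le t/2\}$. By Lemma \ref{lem:tools}(i), the third term is $O(t^{-2m}t^{m+1/2}M(f)\|g\|)$.

For (iii), split $g=g_1+g_2$ by Lemma \ref{lem:tools}(ii). Part (i) handles $g_2$. By \eqref{eq:besov} and $\|f_\Omega\|_\Phi\le\|f\|_\Phi$, we have $\|\Delta_jf_\Omega\|\lesssim2^{-j(m+1/2)}M(f)$ for all $j\ge0$. Since $m>1/2$,
\[
|\ip{f_\Omega}{g_1}|\lesssim M(f)[g]_t\sum_j2^{j(m-1/2)}\min\{t^m,2^{-jm}\}\lesssim t^{1/2}M(f)[g]_t .
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:weight}}

In this proof, constants do not depend on $\eta$. Put $\vartheta_0=1$. For $k\ge1$, let $\vartheta_k$ be the indicator of $\Omega_{3t_k/4}$, convolved with a nonnegative mollifier of radius $t_k/4$. The functions $\chi_k=\vartheta_k-\vartheta_{k+1}$, $0\le k\le K$, form a partition of unity on $\RR^d$, and at most two of them are nonzero at any point. Each $\chi_k$ takes values in $[0,1]$, is smooth at scale $t_k$, and is supported in $D_k$.

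Put $e_k=\chi_ke$, $E_k=\|e_k\|_\cA$ and $\eta_k=\rho_k/t_k\le\eta2^{-(1-\bar\gamma)k}$. By Lemma \ref{lem:samp},
\begin{equation}\label{eq:loc}
t_k^{-m}\|e_k\|_\Omega\lesssim\eta_k^mE_k,\qquad\text{and so}\qquad[e_k]_{t_k}\lesssim E_k .
\end{equation}

Let $k\ge1$. The data term of $\cA$ commutes with multiplication by $\chi_k$. Hence
\[
E_k^2=\cA(e,\chi_ke_k)+\sum_{j=0}^Kc_{kj},\qquad c_{kj}=\ip{\chi_ke_j}{e_k}-\ip{e_j}{\chi_ke_k}.
\]
Apply Lemma \ref{lem:tools}(iii) with $t=t_{k-1}$, together with \eqref{eq:loc}. This gives $\|\chi_ke_k\|_\cA\lesssim E_k$, so the first term is $O(V_kE_k)$. It also gives
\[
|c_{kj}|\lesssim\eta_k^{1/2}E_jE_k\qquad\text{if }|j-k|\le2 .
\]
If $|j-k|\ge3$, then $D_j$ and $D_k$ are at distance at least $t_{j\vee k}/4$, and $\chi_ke_j=0$. We use Lemma \ref{lem:tools}(i), with the $L_2$ norm on the function that has the larger index. That function is supported in $\Omega$, so \eqref{eq:loc} gives
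\[
|c_{kj}|\lesssim\eta_{j\vee k}^mE_jE_k\qquad\text{if }|j-k|\ge3 .
\]

Put $W_k=\rho_k^mE_k$. Since $\rho_k/\rho_j\le2^{\bar\gamma k}$ and $(1-2\bar\gamma)m=1/4$, we have $(\rho_k/\rho_j)^m\eta_{j\vee k}^m\le\eta^m2^{-(j\vee k)/4}$. For $|j-k|\le2$, we have $(\rho_k/\rho_j)^m\eta_k^{1/2}\lesssim\eta^{1/2}2^{-(j\vee k)/4}$. Therefore
\[
W_k\lesssim\rho_k^mV_k+\eta^{1/2}\sum_{j=0}^K2^{-(j\vee k)/4}W_j,\qquad k\ge1 .
\]
Let $W^2=\sum_{k\ge1}W_k^2$ and $V^2=\sum_{k\ge0}\rho_k^{2m}V_k^2$. The matrix $(2^{-(j\vee k)/4})_{jk}$ is square summable, so
\begin{equation}\label{eq:W}
W\lesssim V+\eta^{1/2}(W+W_0).
\end{equation}

For $k=0$, write $E_0^2=\cA(e,e_0)-\sum_{j\ge1}\cA(e_j,e_0)$. We use the Cauchy--Schwarz inequality for $j=1,2$. For $j\ge3$ the supports are separated, and we use Lemma \ref{lem:tools}(i) and \eqref{eq:loc}. This gives
\[
E_0\lesssim V_0+E_1+E_2+\sum_{j\ge3}\eta_j^mE_j,
\]
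where $E_j=0$ for $j>K$. As $\rho_0\le\rho_j$, it follows that $W_0\lesssim V+W$. Inserting this into \eqref{eq:W} and choosing $\eta$ small, we obtain $W+W_0\lesssim V$. Finally, by \eqref{eq:loc},
\[
\|e\|_\Omega^2\le2\sum_k\|e_k\|_\Omega^2\lesssim W_0^2+W^2\lesssim V^2 .
\]
This completes the proof. \qed

\end{document}
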